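# Adaptive testing for varying coefficient models: the Wilks phenomenon, exact minimax power and the limits of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Yao (2015) asked whether tests for coefficient functions can adapt to an unknown error distribution, and whether the Wilks phenomenon survives. For i.i.d. errors independent of bounded covariates, we construct a randomized generalized likelihood ratio statistic from a kernel estimate of the error density. Its standardized null distribution is asymptotically normal for every error law, with no density or moment assumption. Against Sobolev alternatives of given integer order $\beta$, radius and separation, the test attains the exact minimax power over shrinking neighborhoods of every error law. This is the Gaussian minimax power with the variance replaced by the inverse Fisher information. At a fixed density, however, finite Fisher information does not guarantee that adaptation is possible. Suppose that a linear model is tested and that the errors are symmetric and log-concave, with finite Fisher information and a score of tail index $p>2$. The separation rate is then $n^{-1/\min(p,\kappa)}$ if the density is known and $n^{-1/\kappa}$ if it is not, where $\kappa=2+1/(2\beta)$.

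*AMS subject classifications:* 62G10, 62G08, 62G20

*Keywords:* Adaptive testing; Fisher information; Generalized likelihood ratio; Varying coefficient models; Wilks phenomenon

## 1. Introduction

Varying coefficient models [13] let the effect of each covariate change with an index such as time or age. A basic question in applications is whether a given effect changes at all, or whether it is even present.

Let $y$ be the response, $u\in[0,1]$ the index, and $x\in\mathbb R^d$, $z\in\mathbb R^{d'}$ the covariates, one of which is the constant 1. We consider the model

$$y=x^Tg(u)+z^Ta(u)+\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $(u,x,z)$ and has an unknown distribution $F$. For a linear subspace $\mathcal C\subset\mathbb R^d$, the null hypothesis is

$$g\equiv g_0\quad\text{for some }g_0\in\mathcal C. \tag{1.2}$$

Thus $\mathcal C=\mathbb R^d$ tests constancy and $\mathcal C=\{0\}$ tests significance. The function $a$ is a nonparametric nuisance, and $d'=0$ is allowed.

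Adaptive estimation is well developed. Stone [19] and Bickel [1] showed that, when the Fisher information is finite, a center of symmetry or a regression slope can be estimated as well as if $F$ were known. Linton and Xiao [16] and Young et al. [20] studied nonparametric regression, and Chen et al. [3] studied varying coefficient models. Compton and Valiant [4] found limits to adaptive location estimation when the error law may change with the sample size.

For testing, Fan et al. [8] introduced generalized likelihood ratio (GLR) statistics. They proved that the least squares GLR attains optimal rates and has a limiting null law free of nuisance parameters, which is the Wilks phenomenon. Empirical likelihood [7] and Wilcoxon [9] versions use prescribed estimating functions. The exact minimax power was found by Ermakov [6] for Gaussian white noise and by Ingster and Sapatinas [15] for regression with Gaussian errors. Grama and Nussbaum [10] reduced regression with a known, sufficiently regular density to white noise. Chen et al. [3, Section 4] asked whether an *estimated* density yields adaptive tests, and whether the Wilks phenomenon then holds.

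This article addresses both questions for bounded covariates with a continuous, nondegenerate design. There are three findings.

1. A GLR statistic with an estimated density has the Wilks property for every $F$, including discrete laws and laws without moments. The statistic differs from a direct use of the criterion in [3]: it uses a periodic kernel, a small training sample, a vanishing random perturbation of the responses and one-step fits.
2. Over a given Sobolev class of integer order $\beta$, the test has the exact minimax power over shrinking neighborhoods of every $F$. This holds even in comparison with tests that are told the error law.
3. At a fixed $F$, adaptation can fail by a power of $n$ although the Fisher information is finite. For testing a linear model under symmetric log-concave errors, the critical tail index of the score is $2+1/(2\beta)$ rather than 2.

Section 2 presents the test and the theorems, Section 3 gives examples, and Section 4 discusses limitations. The conditions and proofs are in the Appendix.

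## 2. New adaptive test

### 2.1. Introduction to the new method

Write $w=(x^T,z^T)^T$, $\gamma=(g^T,a^T)^T$ and $m_i=w_i^T\gamma(u_i)$. The data are split into a main sample of size $n$ and a training sample of size $n_0\sim n/\log n$. Competing tests may use both samples.

A GLR statistic with $N$ degrees of freedom has mean of order $N$ and standard deviation of order $\sqrt N$. Its calibration therefore depends on the information identity $\mathrm E\psi'=\mathrm E\psi^2$ holding to relative accuracy $o(N^{-1/2})$ for the working score $\psi$. Consistency of a score estimate does not give this accuracy.

We obtain it by modifying the errors so that the expectation of the kernel estimate is their true density. Let $\tau=\log n$ and

$$k(t)=\sum_{j\in\mathbb Z}\frac{\tau/\pi}{1+\tau^2(t+j\tau)^2}.$$

In the main sample, replace $y_i$ by $y_i^*=y_i+\zeta_i/\tau$, where the $\zeta_i$ are independent standard Cauchy variables. Modulo $\tau$, the new error $\varepsilon_i^*=\varepsilon_i+\zeta_i/\tau$ has the density

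$$f_n(t)=\int k(t-s)\,dF(s).$$

The perturbation removes the smoothing bias, and the periodicity removes the tails. Adding noise to match a smoothed score is an idea used for location estimation by Gupta et al. [11].

### 2.2. Computation: a one-step algorithm

Let $H_0$ and $H_1$ be $n\times n$ smoother matrices for the null and full models. They depend only on the covariates and indices of the main sample. As in [2], we use one scoring step.

**Algorithm 2.1.**

*Step 1.* Divide $[0,1]$ into $\lceil n^{2/5}\rceil$ equal cells. In each cell, minimize $\sum_j\log\cosh(y_j-w_j^T\theta)$ over $\theta$, using the training observations. Call the resulting step function $\tilde\gamma$, and put $\tilde m_i=w_i^T\tilde\gamma(u_i)$.

*Step 2.* From the training residuals compute

$$\hat f(t)=\frac1{n_0}\sum_jk(t-y_j+\tilde m_j),\qquad \hat\psi=-\hat f'/\hat f,\qquad \hat I=\int_0^\tau\hat\psi^2\hat f .$$

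*Step 3.* In the main sample put $Y_i=\tilde m_i+\hat\psi(y_i^*-\tilde m_i)/\hat I$ and

$$\lambda_n=\sum_{i=1}^n\log\hat f\{y_i^*-(H_1Y)_i\}-\sum_{i=1}^n\log\hat f\{y_i^*-(H_0Y)_i\}.$$

*Step 4.* Put $A=(\mathrm{Id}-H_0)^T(\mathrm{Id}-H_0)-(\mathrm{Id}-H_1)^T(\mathrm{Id}-H_1)$ and $s_n^2=2\operatorname{tr}A^2$. Reject when

$$T_n=(2\lambda_n-\operatorname{tr}A)/s_n$$

exceeds the upper normal quantile $z_\alpha$. If a step is undefined because a design matrix is singular, set $T_n=0$.

Local linear smoothers may be used. For optimal power we use the following splines. Given an integer $\beta\ge1$, a radius $L$ and a separation $\rho=\rho_n\to0$, set

$$\nu=(4\beta+1)L^2/\rho^2,\qquad M=\nu^{1/(2\beta)}/\pi,\qquad N=\lceil Me^{\sqrt{\log n}}\rceil .$$

Let $\mathcal P$ be the functions that are polynomials of degree at most $2\beta-1$ on each of $N$ equal cells. Let $P_z$ be the orthogonal projection onto $\{(z_i^Ta(u_i))_i:a\in\mathcal P^{d'}\}$, and define

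$$\mathcal Xg=n^{-1/2}(\mathrm{Id}-P_z)\,(x_i^Tg(u_i))_i .$$

Let $\mathcal S$ consist of the elements of $\mathcal P^d$ with $\beta-1$ continuous derivatives, normed by $\|\mathcal Xg\|$. Choose a basis $\phi_j$ of the orthogonal complement of $\mathcal C$ in $\mathcal S$ such that the $v_j=\mathcal X\phi_j$ are orthonormal and the $\mathcal X\phi_j^{(\beta)}$ are orthogonal, with squared lengths $\nu_j$. Take

$$H_0=P_z+\text{projection onto }\mathcal X\mathcal C,\qquad H_1=H_0+\sum_j\big(1-\sqrt{\nu_j/\nu}\big)_+v_jv_j^T. \tag{2.1}$$

This is the filter of Pinsker [17] and Speckman [18]. It gives $A=\sum_j(1-\nu_j/\nu)_+v_jv_j^T$, which has the optimal testing weights of Ermakov [6].

### 2.3. Asymptotic results

Let $|\gamma|_\beta^2=\sum_{j\le\beta}\int_0^1|\gamma^{(j)}|^2$ and $\mathcal F_B=\{F:F([-B,B])\ge3/4\}$. Every distribution lies in some $\mathcal F_B$, and the algorithm does not use $B$. Conditions 1 and 2 of the Appendix, on sampling and design, are assumed throughout.

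**Theorem 2.1.** *Suppose that the smoothers satisfy the size Condition 3. Suppose also that the bias Condition 4 holds uniformly over a set $\Theta\subset\{|\gamma|_1\le B\}$. Then*

$$\sup_{\gamma\in\Theta}\ \sup_{F\in\mathcal F_B}\ \sup_t\,|P_{\gamma,F}(T_n\le t)-\Phi(t)|\to0 .$$

**Corollary 2.1.** *Let $d'=0$ and $\mathcal C=\mathbb R^d$. Let $H_0$ be the least squares projection for the linear model. Let $H_1$ be the local linear smoother with bandwidth $h\to0$, where $h\ge n^{-1/2+c_0}$ for some $c_0>0$. Suppose its kernel is a bounded density on $[-1,1]$ that is continuous and positive at zero. Then the conclusion of Theorem 2.1 holds for constant coefficients.*

We next consider power. With $q$ the density of $u$, define

$$\Omega(u)=q(u)\mathrm E(ww^T\mid u),\qquad \Sigma=\Omega_{xx}-\Omega_{xz}\Omega_{zz}^{-1}\Omega_{zx},\qquad \|g\|_\Sigma^2=\int_0^1g^T\Sigma g .$$

Thus $\|g\|_\Sigma^2$ is the part of the mean square of $x^Tg(u)$ that the nuisance cannot explain. Let $\Theta_0$ be the set of $\gamma$ satisfying (1.2) and $|\gamma|_\beta\le B$, and let

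$$\Theta_1(\rho)=\Big\{\gamma:\ |\gamma|_\beta\le B,\ \ \|g^{(\beta)}\|_\Sigma\le L,\ \ \inf_{g_0\in\mathcal C}\|g-g_0\|_\Sigma\ge\rho\Big\}.$$

Here $B$ is any constant that is large enough in terms of $L$, $\beta$ and $\Omega$. Put

$$\kappa=2+\frac1{2\beta},\qquad D_n=\frac{n\rho_n^\kappa}{L^{1/(2\beta)}}\left\{\frac{\pi(2\beta+1)}{d\,(4\beta+1)^{1+1/(2\beta)}}\right\}^{1/2}.$$

Equivalently, $D_n^2=n^2\rho_n^4(2\beta+1)/\{(4\beta+1)dM\}$.

The Fisher information of an arbitrary law is $I(F)=\sup_\varphi(\int\varphi'dF)^2/\int\varphi^2dF$, where the supremum is over compactly supported $C^1$ functions with $\int\varphi^2dF>0$. By [14, Theorem 4.2], it is finite exactly when $F$ has an absolutely continuous density $f$ whose score $\psi=-f'/f$ is in $L^2(F)$. In that case $I(F)=\mathrm E\psi^2(\varepsilon)$.

**Theorem 2.2.** *Let $D_n\to D\in(0,\infty)$, and use the smoothers (2.1).*

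*(a) $T_n$ is asymptotically standard normal, uniformly over $\Theta_0\times\mathcal F_B$.*

*(b) For every distribution $F$, every sequence $F_n\to F$ weakly and every $\alpha\in(0,1)$,*

$$\liminf_n\ \inf_{\gamma\in\Theta_1(\rho_n)}P_{\gamma,F_n}(T_n>z_\alpha)\ \ge\ \Phi\{I(F)D-z_\alpha\}.$$

*The right side is 1 if $I(F)=\infty$.*

For the converse, define

$$\omega_f(t)=\int\Big[\sqrt{\{f(y-t)+f(y+t)\}/2}-\sqrt{f(y)}\Big]^2dy .$$

This measures how visibly $f$ is blurred by a shift of random sign.

**Theorem 2.3.** *Let $F$ have density $f$ and $I(F)<\infty$, and let $D_n\to D\in[0,\infty)$. A sequence of possibly randomized tests $\varphi_n$ satisfies*

$$\limsup_n\ \inf_{\gamma\in\Theta_1(\rho_n)}\mathrm E_{\gamma,F}\,\varphi_n\le\Phi\{I(F)D-z_\alpha\} \tag{2.2}$$

*in each of the following situations.*

*(a) $\omega_f(t)=o(t^\kappa)$ as $t\to0$, and the tests have asymptotic level $\alpha$ at the single null point $(0,F)$.*

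*(b) The tests have asymptotic level $\alpha$ at $\gamma=0$ along every sequence of densities converging to $f$ in $L^1$. In addition, either the model is $y=g(u)+\varepsilon$ with $u$ uniform, or $D=0$ and the intercept is a coordinate of $x$.*

Part (a) allows the competitor to know $F$. It also gives local optimality at every $F$ with $I(F)<\infty$. Indeed, convolving $F$ with a narrow Cauchy law does not increase the information. The resulting density satisfies $\sup_{|s|\le1}|f''(y+s)|\le Cf(y)$, so that $\omega_f(t)=O(t^4)$. Every weak neighborhood of $F$ therefore contains a law at which no test exceeds the bound (2.2). By Theorem 2.2, it follows that $\Phi\{I(F)D-z_\alpha\}$ is the exact minimax power over shrinking weak neighborhoods of any $F$, whether or not the error law is disclosed.

At a fixed density, the exponent $\kappa$ in part (a) cannot be lowered.

**Theorem 2.4.** *Let $d'=0$ and $\mathcal C=\mathbb R^d$. Let $f$ be symmetric and log-concave with finite Fisher information, and suppose that $P(|\psi(\varepsilon)|>t)\asymp t^{-p}$ as $t\to\infty$, where $p>2$. Power below means the infimum over $\Theta_1(\rho_n)$ under $f$.*

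*(a) If $n\rho_n^p\to\infty$, a test that uses $f$ has level tending to 0 and power tending to 1.*

*(b) If $n\rho_n^{\min(p,\kappa)}\to0$, every test of asymptotic level $\alpha$ under $f$ has limiting power at most $\alpha$.*

*(c) If $n\rho_n^\kappa\to0$, the same bound holds for every test whose asymptotic level is $\alpha$ uniformly over the symmetric log-concave densities in some $L^1$ neighborhood of $f$.*

*(d) If $p>\kappa$, then $\omega_f(t)=o(t^\kappa)$, so the test of Theorem 2.2 has the exact minimax power for known $f$.*

Together with Theorem 2.2, this gives the separation rate $n^{-1/\min(p,\kappa)}$ for known $f$ and $n^{-1/\kappa}$ for unknown $f$.

## 3. Examples

**Example 1** (*Regular errors*). If $\sup_{|s|\le1}f''(y+s)^2/f(y)$ is integrable, then $\omega_f(t)=O(t^4)$. This covers Student laws and finite normal mixtures, and hence all five error laws simulated in [3]. For the Laplace law, Lemma A.5 gives $\omega_f(t)=O(t^3)$. In these cases the adaptive test has the minimax power for known $f$. Compared with normal errors of the same finite variance $\sigma^2$, the required sample size is divided by $\sigma^2I(F)$. This factor is 2 for both the $t_3$ and Laplace laws.

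**Example 2** (*Infinite information*). For uniform, exponential or discrete errors, the null limit is unchanged. The power tends to 1 for every $D>0$.

**Example 3** (*Failure of adaptation*). Let $f(y)\propto(1-y^2)_+^{p-1}$ with $p>2$. The Fisher information is finite and the score has tail index $p$. For $\beta=2$, the rate for testing a linear model with unknown $f$ is $n^{-4/9}$. If $p>9/4$, knowing $f$ does not improve even the limiting minimax power. If $2<p<9/4$, it improves the rate to $n^{-1/p}$.

## 4. Discussion

A rapidly oscillating coefficient has two effects on the data. It shifts the responses locally, and it blurs their pooled distribution. The first effect is governed by the Fisher information and can be used without knowing $F$. When the intercept oscillates, the second effect looks like a different error law, so only a test that knows $F$ can use it. Theorem 2.4 identifies when the second effect dominates.

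Several restrictions remain. The optimal smoother uses $\beta$ and $L/\rho$, as Ermakov's test does. The choice $\tau=\log n$ was made for the proofs, and finite sample performance has not been studied. No claim is made about the unmodified Gaussian kernel criterion of [3]. Errors whose law depends on the covariates, as in [20], would need a different argument.

## Appendix

**Conditions.**

1. The observations are i.i.d., $\varepsilon$ is independent of $(u,w)$, and $w$ is bounded. One coordinate of $w$ equals 1. If that coordinate belongs to $x$, the corresponding unit vector lies in $\mathcal C$.
2. $\Omega(u)$ is continuous and positive definite on $[0,1]$.
3. There are constants $C,c_0>0$ and a sequence $1\le N\le n^{1/2-c_0}$ such that the following holds with probability tending to one. Each $H\in\{H_0,H_1\}$ satisfies $H\mathbf 1=\mathbf 1$ and $\|H\|_{\rm op}\le C$. Its absolute entries and its squared row and column norms are at most $CN/n$. Moreover, $s_n\to\infty$ and $s_n^2\ge Nn^{-o(1)}$.
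4. For $j=0,1$, the bias $b_j=(\mathrm{Id}-H_j)m$ satisfies $\|b_j\|_\infty=O_p(n^{-c_0})$ and $\|b_j\|^2=o_p(s_n/\log^2n)$.

Conditions 3 and 4 are verified below for both families of smoothers. Uniform statements are proved along arbitrary sequences of parameters. The symbols $\tilde O$ and $\tilde O_p$ suppress fixed powers of $\log n$.

We repeatedly use a consequence of Bernstein's inequality and a union bound. Divide $[0,1]$ into $J$ equal cells, where $J\to\infty$ and $J\le\sqrt n$. With probability tending to one, every cell contains of order $n/J$ observations, and

$$\frac1n\sum_{u_i\in\text{cell}}\{w_i^T\gamma(u_i)\}^2=\{1+o(1)\}\int_{\text{cell}}\gamma^T\Omega(u_{\rm mid})\gamma . \tag{A.1}$$

This holds uniformly over cells and over polynomials $\gamma$ of a fixed degree, where $u_{\rm mid}$ is the midpoint of the cell.

For $F\in\mathcal F_B$, the equation $\mathrm E\tanh(\varepsilon-t)=0$ has a root in $[-B-1,B+1]$. Moving this root into the intercept changes neither the data nor the $b_j$. When analyzing the algorithm we therefore take the root to be zero.

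Put $\psi_n=-f_n'/f_n$, $I_n=\mathrm E\psi_n^2(\varepsilon^*)$, $e_i=\tilde m_i-m_i$ and $\delta=n^{-3/10}$. Integration over a period gives $\mathrm E\psi_n(\varepsilon^*)=0$ and $\mathrm E\psi_n'(\varepsilon^*)=I_n$.

**Lemma A.1.** *Uniformly over $|\gamma|_1\le B$ and $F\in\mathcal F_B$, the following hold.*

*(i) $\hat\psi$, $\psi_n$ and their first two derivatives are $\tilde O(1)$ in supremum norm.*

*(ii) With probability tending to one, $n^{-1}\sum e_i^4=\tilde O(\delta^4)$ and*

$$\|\hat\psi-\psi_n\|_\infty+\|\hat\psi'-\psi_n'\|_\infty+|\hat I-I_n|=\tilde O(\delta).$$

*(iii) For large $n$, $\tau^{-2}\le I_n\le\tau^2$ and*

$$\mathcal K(t):=\mathrm E\log\frac{f_n(\varepsilon^*)}{f_n(\varepsilon^*+t)}\ge\frac{t^2}{2\tau^2}\qquad(|t|\le\tau/2).$$

*Furthermore, if the error laws converge weakly to $F$, then $\liminf I_n\ge I(F)$.*

**Proof.** We have $|k^{(r)}|\le C_r\tau^rk$ with $C_1=1$, and $\min k\ge c\tau^{-3}$. Mixtures of translates of $k$ inherit these bounds. This proves (i) and $I_n\le\tau^2$.

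For (ii), let $J=\lceil n^{2/5}\rceil$ and let $o_l$ be the oscillation of $\gamma$ on cell $l$. By the Cauchy–Schwarz inequality, $\sum_lo_l^2\le B^2/J$. Multiply the criterion of Step 1 by $J/n_0$. With probability tending to one, in every cell its gradient at $\gamma(u_{\rm mid})$ is $O(o_l+\sqrt{J\log n/n_0})$.

Its Hessian is bounded below on the unit ball around that point, by (A.1) applied to the training observations with $|\varepsilon|\le2B+1$. Convexity then bounds the pilot error on cell $l$ by $Co_l+\tilde O(\delta)$. Since $J^{-1}\sum o_l^4\le B^4J^{-3}=O(\delta^4)$, the fourth-moment bound holds in both samples.

Replacing the residuals by the true errors changes $\hat f$ and its first two derivatives by $\tilde O(\delta)$. The Fourier coefficients of $k$ are $\tau^{-1}e^{-2\pi|j|/\tau^2}$. Summing the Fourier series shows that the estimate based on true errors, and its first two derivatives, have expected uniform error $\tilde O(n^{-1/2})$. The lower bound on $k$ completes (ii).

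For large $n$, $|\mathrm Ee^{2\pi\mathrm i\varepsilon^*/\tau}|\ge1/3$. Hence, over one period,

$$\|f_n-f_n(\cdot+t)\|_1\ge|e^{2\pi\mathrm it/\tau}-1|/3\ge4|t|/(3\tau)\qquad(|t|\le\tau/2).$$

Pinsker's inequality gives the bound on $\mathcal K$, and $I_n=\mathcal K''(0)$ gives the rest of (iii).

Finally, let $\varphi_\tau$ be the periodic extension of a compactly supported $C^1$ function $\varphi$. Integration by parts gives $I_n\ge\{\mathrm E\varphi_\tau'(\varepsilon^*)\}^2/\mathrm E\varphi_\tau^2(\varepsilon^*)$. As $I_n$ is translation invariant, we may use the original errors here. The ratio then tends to $(\int\varphi'dF)^2/\int\varphi^2dF$. □

The next lemma reduces the estimated likelihood to least squares with errors $\xi_i=\psi_n(\varepsilon_i^*)/I_n$. These are centered, have variance $1/I_n$, and are bounded by $\tilde O(1)$.

**Lemma A.2.** *There is a number $c=\tilde O_p(\delta)$, determined by the training sample and $F$, with the following property. Let $H$ satisfy the matrix bounds of Condition 3, let $b=(\mathrm{Id}-H)m$, and put*

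$$\Lambda(H)=\sum_i\big[\log\hat f\{y_i^*-(HY)_i\}-\log\hat f(\varepsilon_i^*-c)\big].$$

*Then*

$$2\Lambda(H)=I_n\big\{\|\xi\|^2-\|(\mathrm{Id}-H)(m+\xi)\|^2\big\}+\tilde O_p\Big\{\Big(\|b\|_\infty+\frac N{\sqrt n}+n^{-1/20}\Big)\big(\sqrt N+\|b\|^2\big)\Big\}.$$

**Proof.** Condition on the training sample and the design, on the event of Lemma A.1(ii). Call a term negligible if it has the order of the stated remainder. Note that $\sqrt N\delta\le n^{-1/20}$.

The function $\mu(t)=\mathrm E\hat\psi(\varepsilon^*-t)$ satisfies $\mu(0)=\tilde O(\delta)$ and $\mu'(t)=-\hat I+\tilde O(\delta+|t|)$. It therefore has a zero $c=\tilde O(\delta)$. Since $\mathrm EY_i=m_i+e_i+\mu(e_i)/\hat I$, we can write

$$Y=m+c\mathbf 1+\hat\xi+R .$$

Here the $\hat\xi_i$ are independent and centered, with $|\hat\xi_i-\xi_i|=\tilde O(\delta+|e_i|)$. The vector $R$ is nonrandom with $R_i=\tilde O(\delta^2+e_i^2)$, so $\|R\|=\tilde O(n^{-1/10})$. The variables $\hat\psi_i=\hat\psi(\varepsilon_i^*-c)$ are centered, and $|\hat\psi_i-I_n\xi_i|=\tilde O(\delta)$.

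Put $\Delta=-b+H(\hat\xi+R)$ and $\Delta^0=-b+H\xi$. Then $y^*-HY=\varepsilon^*-c\mathbf 1-\Delta$, and

$$\Lambda(H)=\sum_i\hat\psi_i\Delta_i-\frac12\sum_i\hat\psi'(\varepsilon_i^*-c)\Delta_i^2+\tilde O\Big(\sum_i|\Delta_i|^3\Big).$$

The bounds on $H$ give $\|\Delta-\Delta^0\|=\tilde O_p(n^{-1/20})$ and $\|\Delta^0\|=\tilde O_p(\|b\|+\sqrt N)$.

*Cubic term.* The row bounds give $\mathrm E\sum_i|(H\xi)_i|^3=\tilde O(N^{3/2}/\sqrt n)$. Also $\sum|b_i|^3\le\|b\|_\infty\|b\|^2$. The cubic term is thus negligible.

*Quadratic term.* Replacing $\Delta$ by $\Delta^0$ has negligible cost. Write $\hat\psi'(\varepsilon_i^*-c)=I_n+\tilde O(\delta)+\chi_i$, with $\chi_i$ centered. The $\tilde O(\delta)$ part is negligible. In $\sum\chi_i(\Delta_i^0)^2$ we may replace $\Delta_i^0$ by $U_i=\Delta_i^0-H_{ii}\xi_i$, because the difference vector has norm $\tilde O(N/\sqrt n)$.

The variable $U_i$ does not involve $\varepsilon_i^*$. For $i\ne j$, put $U_{ij}=U_i-H_{ij}\xi_j$. Centering gives

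$$\mathrm E(\chi_iU_i^2\chi_jU_j^2)=\mathrm E\{\chi_i\chi_j(U_i^2-U_{ij}^2)(U_j^2-U_{ji}^2)\}=\tilde O\{|H_{ij}H_{ji}|(\|b\|_\infty^2+N/n)\}.$$

We also have $\sum_{i,j}|H_{ij}H_{ji}|\le CN$ and $\mathrm EU_i^4=\tilde O\{(b_i^2+N/n)^2\}$. Therefore

$$\mathrm E\Big(\sum_i\chi_iU_i^2\Big)^2=\tilde O\{(\|b\|_\infty^2+N/n)(\|b\|^2+N)\}.$$

The quadratic sum thus equals $I_n\|\Delta^0\|^2$ up to negligible terms.

*Linear term.* Its difference from $I_n\xi^T\Delta^0$ is

$$-(\hat\psi-I_n\xi)^Tb+\hat\psi^THR+(\hat\psi-I_n\xi)^TH\hat\xi+I_n\xi^TH(\hat\xi-\xi),$$

where $\hat\psi=(\hat\psi_i)_i$. The first two terms have standard deviations $\tilde O(\delta\|b\|)$ and $\tilde O(\|R\|)$. In each of the last two, the diagonal part is $\tilde O(N\delta)$ and the off-diagonal part has second moment $\tilde O(N\delta^2)$. All four are negligible.

The lemma follows because $2\xi^T\Delta^0-\|\Delta^0\|^2=\|\xi\|^2-\|(\mathrm{Id}-H)(m+\xi)\|^2$. □

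**Proof of Theorem 2.1.** Since $\lambda_n=\Lambda(H_1)-\Lambda(H_0)$, Lemma A.2 gives

$$2\lambda_n=I_n(m+\xi)^TA(m+\xi)+o_p(s_n).$$

The terms involving $m$ are $O_p\{\sum_j(I_n\|b_j\|^2+\sqrt{I_n}\|b_j\|)\}=o_p(s_n)$. It remains to show that

$$Z_n=(I_n\xi^TA\xi-\operatorname{tr}A)/s_n$$

is asymptotically standard normal.

The matrix $A$ has bounded operator norm. Its diagonal entries and squared row norms are $O(N/n)$. The centered diagonal part of the form therefore has variance $\tilde O(N^2/n)\to0$.

The off-diagonal part is affine in each $\sqrt{I_n}\xi_i$, with a coefficient whose third absolute moment is $\tilde O\{(N/n)^{3/2}\}$. Following Lindeberg, replace these variables one at a time by standard normal ones. The expectation of a test function with three bounded derivatives changes in total by $\tilde O\{n(N/n)^{3/2}s_n^{-3}\}\to0$.

For normal variables the diagonal part is again negligible. The full form is then a weighted sum of independent centered $\chi_1^2$ variables, with variance one and largest weight $O(1/s_n)$. Lyapunov's theorem finishes the proof. □

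**Proof of Corollary 2.1.** Both smoothers reproduce constant coefficients, so $b_0=b_1=0$. The entries of $H_0$ are $O(1/n)$. Apply (A.1) with cells whose width is a small multiple of $h$. The normalized local Gram matrices are then uniformly nonsingular, and

$$|(H_1)_{ij}|\le C(nh)^{-1}1\{|u_i-u_j|\le h\}.$$

Absolute row and column sums are bounded, so the matrix bounds of Condition 3 hold with $N=1/h$.

For a large constant $R$, take $\lfloor1/(Rh)\rfloor$ tent functions of $u$ with disjoint supports of length $Rh$. Normalize their vectors of values to obtain orthonormal vectors $t_l$. The entry bound and $H_1\mathbf 1=\mathbf 1$ give $\|(\mathrm{Id}-H_1)t_l\|\le C/R\le1/2$. Also $\sum_l\|H_0t_l\|^2\le d$. Thus $t_l^TAt_l\ge1/2$ for all but at most $4d$ indices. It follows that $\operatorname{tr}A^2\ge\sum_l(t_l^TAt_l)^2\ge c'/h$ for some $c'>0$. □

**Proof of Theorem 2.2.** Here $M\asymp n^{2/(4\beta+1)}$ and $n\rho^2\asymp\sqrt M$, and $N\le n^{0.41}$ for large $n$. We work on the event (A.1) with $J=N$.

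*Step 1: the smoothers.* Let $\mathcal W=\{(w_i^T\gamma(u_i))_i:\gamma\in\mathcal P^{d+d'}\}$. By (A.1), $\|v\|_\infty^2\le C(N/n)\|v\|^2$ for $v\in\mathcal W$. The projection onto $\mathcal W$ thus has diagonal entries $O(N/n)$. Both $H_j$ lie between zero and this projection, and both fix $\mathbf 1$. They therefore satisfy the matrix bounds of Condition 3.

Applying the same inequality cell by cell gives $\|P_zv\|_\infty\le C\|v\|_\infty$ for all $v$. Minimizing (A.1) over $a$ gives

$$\|\mathcal Xg\|^2=\{1+o(1)\}\|g\|_\Sigma^2\qquad(g\in\mathcal P^d). \tag{A.2}$$

*Step 2: approximation.* Let $\gamma_s=(g_s,a_s)$ be the piecewise polynomial of degree at most $2\beta-1$ that matches the derivatives of $\gamma$ of orders $0,\ldots,\beta-1$ at the knots. Integration by parts shows that, on each cell, $\gamma_s^{(\beta)}$ is the $L^2$ projection of $\gamma^{(\beta)}$ onto polynomials of degree less than $\beta$. Continuity of $\Sigma$ and Taylor's formula give

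$$\|g_s^{(\beta)}\|_\Sigma\le\{1+o(1)\}\|g^{(\beta)}\|_\Sigma,\qquad \sup_{\rm cell}|\gamma-\gamma_s|^2\le N^{1-2\beta}\int_{\rm cell}|\gamma^{(\beta)}|^2. \tag{A.3}$$

Write $m=m_s+r$ accordingly. Then $\|r\|^2\le CnN^{-2\beta}=o(\sqrt M/\log^2n)$ and $\|r\|_\infty\le CN^{-1/2}$. Since $b_j-r\in\mathcal W$,

$$\|b_j\|_\infty\le C\big(N^{-1/2}+\sqrt{N/n}\,\|b_j\|\big). \tag{A.4}$$

*Step 3: eigenvalues.* On an interval of length $l$, the scalar form $\int(g^{(\beta)})^2$ has $lt^{1/(2\beta)}/\pi+O(1)$ eigenvalues at most $t$, relative to $\int g^2$. This is explicit for periodic boundary conditions. Free and clamped ends differ from these by finitely many constraints.

Divide $[0,1]$ into a fixed number of intervals on which $\Sigma$ is nearly constant, and bracket between free and clamped ends. Refining the division shows that $\|g^{(\beta)}\|_\Sigma^2$, relative to $\|g\|_\Sigma^2$, has $\{1+o(1)\}dt^{1/(2\beta)}/\pi$ eigenvalues at most $t$ as $t\to\infty$.

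Restriction to $\mathcal S$ cannot increase this count. Conversely, consider the span of the eigenfunctions with eigenvalues at most $t\le\nu$. By (A.3), on this span $g\mapsto g_s$ changes norms by a factor $1+O\{(M/N)^\beta\}$ and increases $\|g^{(\beta)}\|_\Sigma$ by at most a factor $1+o(1)$. With (A.2), the min–max principle gives

$$\#\{j:\nu_j\le s^{2\beta}\nu\}=dMs+o(M)\qquad(0<s\le1).$$

Consequently,

$$s_n^2\sim2dM\int_0^1(1-s^{2\beta})^2ds=\frac{16\beta^2dM}{(2\beta+1)(4\beta+1)}. \tag{A.5}$$

This completes Condition 3. Under the null, $b_j=(\mathrm{Id}-H_j)r$, so Step 2 gives Condition 4. Part (a) follows from Theorem 2.1.

*Step 4: the signal.* Let $\gamma\in\Theta_1(\rho)$ and write $(\mathrm{Id}-H_0)m_s=\sum\theta_jv_j$. By (A.2) and (A.3),

$$\sum\theta_j^2\ge\{1-o(1)\}n\rho^2,\qquad\sum\nu_j\theta_j^2\le\{1+o(1)\}nL^2 .$$

It follows that

$$m_s^TAm_s\ge\sum(1-\nu_j/\nu)\theta_j^2\ge\Big\{\frac{4\beta}{4\beta+1}-o(1)\Big\}n\rho^2$$

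and $\|(\mathrm{Id}-H_1)m_s\|^2\le\sum\nu_j\theta_j^2/\nu=O(n\rho^2)$. Put $S=m^TAm$. Using (A.5) and $\|r\|^2=o(s_n)$, we obtain

$$S\ge\{D-o(1)\}s_n,\qquad\|b_1\|^2=O(s_n),\qquad\|b_0\|^2=S+\|b_1\|^2=O(S).$$

*Step 5: the case $\|b_0\|^2\le\sqrt n$.* By (A.4), both $\|b_j\|_\infty$ are bounded by a negative power of $n$. The cross term $2I_nm^TA\xi$ has variance at most $4I_nS$, and $I_nS\to\infty$. Lemma A.2 therefore gives

$$T_n=Z_n+\{1+o_p(1)\}I_nS/s_n+o_p(1).$$

The required bound follows from Step 4 and $\liminf I_n\ge I(F)$.

*Step 6: the case $\|b_0\|^2>\sqrt n$.* We have $b_0=(\mathrm{Id}-P_z)(m_i-x_i^Tg_0)_i$ for some $g_0\in\mathcal C$. The $m_i$ are bounded, and so is $g_0$ by (A.2). Step 1 then gives $\|b_0\|_\infty\le C$.

With $c$ as in Lemma A.2, put $\hat{\mathcal K}(t)=\mathrm E\log\{\hat f(\varepsilon^*-c)/\hat f(\varepsilon^*-c+t)\}$. Then $\hat{\mathcal K}(0)=\hat{\mathcal K}'(0)=0$ and $\hat{\mathcal K}''=\mathcal K''+\tilde O(\delta)$. Hence $\hat{\mathcal K}(t)\ge t^2/(3\tau^2)$ for $|t|\le C$.

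The vectors $H_0(\hat\xi+R)$ and $H_0\hat\psi$ have norm $\tilde O_p(\sqrt N)$. Expanding in the first of them, and using that $H_0$ is a projection, gives

$$\Lambda(H_0)=\sum_i\log\frac{\hat f(\varepsilon_i^*-c+b_{0i})}{\hat f(\varepsilon_i^*-c)}+\tilde O_p(N+\sqrt N\|b_0\|).$$

The sum has mean at most $-\|b_0\|^2/(3\tau^2)$ and variance $\tilde O(\|b_0\|^2)$. Since $N\le n^{0.41}$, we get $\Lambda(H_0)\le-\sqrt n/(4\tau^2)$ with probability tending to one. On the other hand, $\Lambda(H_1)=\tilde O_p(N)$ by Lemma A.2, and $\operatorname{tr}A=O(N)$. Thus $T_n\to\infty$ in probability. □

When only $I(F)<\infty$ is assumed, the $\chi^2$ distance between translates of $f$ may be infinite. For the lower bounds we therefore compare each translate with a local average of translates.

**Lemma A.3.** *Let $I(F)<\infty$ and fix $c_1>0$. Let $\mu$ be a symmetric law on $[-r,r]$ that dominates $c_1$ times the uniform law there, and put $\bar f=f*\mu$. As $r\to0$, uniformly in such $\mu$ and with $0/0=0$,*

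$$\sup_{|t|\le r}\left\|\frac{f(\cdot-t)-\bar f}{\sqrt{\bar f}}-t\psi\sqrt f\right\|_2=o(r).$$

**Proof.** Put $s=\sqrt f$, $s_t=s(\cdot-t)$ and $\bar s=\sqrt{\bar f}$. Then $s'=-\psi s/2\in L^2$, and $\|s_t-s+ts'\|_2=o(r)$ uniformly for $|t|\le r$.

By the triangle inequality in $L^2(\mu)$, $\bar s$ is within $o(r)$ in $L^2(dy)$ of $(s^2+s'^2\int t^2d\mu)^{1/2}$. The latter differs from $s$ by at most $\min(r|s'|,r^2s'^2/s)$. Dominated convergence gives $\|\bar s-s\|_2=o(r)$. Since

$$(s_t^2-\bar s^2)/\bar s=2(s_t-\bar s)+(s_t-\bar s)^2/\bar s,$$

it suffices to prove $\int(s_t-\bar s)^4/\bar s^2=o(r^2)$.

Where $\bar s(y)=0$, all the $s_t(y)$ vanish, and we set $W(y)=0$. Elsewhere put $W(y)=\int\{s_t(y)/\bar s(y)-1\}^2d\mu(t)\le2$. The continuous function $t\mapsto s_t(y)-\bar s(y)$ has a zero in $[-r,r]$. Integrating the derivative of its square and applying the Cauchy–Schwarz inequality gives

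$$\sup_{|t|\le r}(s_t-\bar s)^4\le4\int_{-r}^r(s_t-\bar s)^2dt\int_{y-r}^{y+r}s'^2\le\frac{8r}{c_1}\,\bar s^2W\int_{y-r}^{y+r}s'^2 .$$

The required integral is therefore at most

$$\frac{16r^2}{c_1}\int s'(v)^2\sup_{|y-v|\le r}W(y)\,dv .$$

The supremum tends to zero, uniformly in $\mu$, wherever $s(v)>0$. Also $s'=0$ almost everywhere on $\{s=0\}$. Dominated convergence completes the proof. □

**Lemma A.4.** *Let $I=I(F)<\infty$, $D_n\to D\in[0,\infty)$ and $\eta>0$. There are priors on $\gamma$ that give $\Theta_1(\rho_n)$ probability tending to one and have the following properties.*

*(i) For each $(u,w)$, the variable $m=w^T\gamma(u)$ is symmetric and bounded by $C\rho_n$.*

*(ii) Let $P_\pi$ be the mixture law of the data. Let $\bar P$ be the law of i.i.d. observations with the same design and with conditional density $\bar f_{u,w}(y)=\mathrm E_\pi f(y-m)$. Then $\mathcal L=dP_\pi/d\bar P$ satisfies $\limsup\bar{\mathrm E}\mathcal L^2\le\exp(I^2D^2+\eta)$.*

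*(iii) In the two cases of Theorem 2.3(b), the law of $m$ can be taken to be the same for all $(u,w)$. In the second case it can be taken to be uniform on an interval.*

**Proof.** *A scalar process.* Consider a stationary Gaussian process of variance one, with spectral density proportional to $(1-|\omega/\pi|^{2\beta})_+$. Direct integration shows that its $\beta$th derivative has variance $\pi^{2\beta}/(4\beta+1)$. The integral of its squared covariance function is $2(2\beta+1)/(4\beta+1)$.

Write this process as a moving average of white noise, and multiply the kernel by a wide smooth cutoff. This gives a smooth, finitely dependent Gaussian process $G$ whose corresponding three quantities are arbitrarily close to these. Indeed, the kernels converge in the Sobolev norm of order $\beta$, and their Fourier transforms converge in $L^4$.

The same approximation holds for $V=R\sin(G/R)$ with $R$ large, since $V^{(j)}(0)\to G^{(j)}(0)$ in $L^2$ and the range of dependence is unchanged. The variable $V(t)$ is symmetric and has a density bounded below on its range.

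*A random direction.* Divide the line into long blocks of equal length. On each block independently, choose one of the $d$ coordinate vectors uniformly at random. Convolve this step function with a fixed smooth density on $[-1,1]$, and call the result $E(t)$. Take $E$ independent of $V$, and put $Z=VE$.

For nearby points $s,t$ in the interior of a block, $\mathrm E\{E(t)E(s)^T\}=\mathrm{Id}/d$. Take the blocks long enough and slightly rescale amplitude and time. For any prescribed $\eta'>0$, the averages over a period in $t$ then satisfy

$$\operatorname{av}\mathrm E|Z|^2>1,\qquad\operatorname{av}\mathrm E|Z^{(\beta)}|^2<\frac{\pi^{2\beta}}{4\beta+1},$$

$$\operatorname{av}\int\|\mathrm EZ(t)Z(s)^T\|_{\rm Fr}^2\,ds<\frac{2(2\beta+1)}{(4\beta+1)d}+\eta'. \tag{A.6}$$

*The prior.* The matrix

$$\Gamma_0=\begin{pmatrix}\mathrm{Id}\\-\Omega_{zz}^{-1}\Omega_{zx}\end{pmatrix}\Sigma^{-1/2}$$

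satisfies $\Gamma_0^T\Omega\Gamma_0=\mathrm{Id}$. Choose a smooth $\Gamma(u)$ uniformly close to $\Gamma_0(u)$, and set $\gamma(u)=\rho\,\Gamma(u)Z(Mu)$.

Finite dependence gives a law of large numbers for $\int|Z^{(j)}(Mu)|^2du$. It also gives $\int\Sigma g=o_p(\rho)$, so the projection of $g$ onto the constants is negligible. By Leibniz's rule, $\gamma^{(\beta)}=\rho M^\beta\Gamma Z^{(\beta)}(M\cdot)+o_p(1)$ in $L^2$. Since $\rho^2M^{2\beta}=(4\beta+1)L^2/\pi^{2\beta}$, the strict inequalities above imply that $\gamma\in\Theta_1(\rho)$ with probability tending to one. Property (i) is immediate.

*The second moment.* The vector $E(t)$ lies in the convex hull of the coordinate vectors, and equals each of them with probability at least $d^{-2}$. Hence the law of $m$ dominates a fixed multiple of the uniform law on its range, unless $m$ is identically zero. Lemma A.3 thus applies uniformly in $(u,w)$.

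Let $m$ and $\check m$ come from independent copies $Z$ and $\check Z$, and put $n'=n+n_0$. Then $\bar{\mathrm E}\mathcal L^2=\mathrm E(1+Q)^{n'}\le\mathrm Ee^{n'Q}$, where

$$Q=\mathrm E_{u,w}\int\frac{\{f(y-m)-\bar f_{u,w}\}\{f(y-\check m)-\bar f_{u,w}\}}{\bar f_{u,w}}\,dy=\int_0^1Q_u\,du .$$

The variable $Q_u$ depends only on $Z(Mu)$ and $\check Z(Mu)$. It has mean exactly zero, by the definition of $\bar f_{u,w}$. Lemma A.3 gives, uniformly,

$$Q_u=I\rho^2Z(Mu)^T\Gamma^T\Omega\Gamma\,\check Z(Mu)+o(\rho^2).$$

Thus $n'Q$ is a sum of $O(M)$ centered, finitely dependent terms, each bounded by $Cn\rho^2/M=O(M^{-1/2})$. By finite dependence, the $o(\rho^2)$ remainder changes its variance by $o(1)$. For $\eta'$ small and $\Gamma$ close to $\Gamma_0$, (A.6) gives $\limsup\operatorname{var}(n'Q)\le2I^2D^2+2\eta$.

Along any subsequence on which this variance converges, $n'Q$ has a centered, possibly degenerate, normal limit. This is the central limit theorem for bounded, finitely dependent arrays [5]. Split the sum into finitely many sums of independent terms. Hölder's and Hoeffding's [12] inequalities then show that $\mathrm Ee^{2n'Q}$ is bounded. Hence $e^{n'Q}$ is uniformly integrable, and (ii) follows.

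*Property (iii).* In the first case $\Gamma=1$, and $Z=V$ is stationary. In the second case, let the intercept function be $C_1\rho[2\Phi\{G(Mu/C_2)\}-1]$, with $G$ standardized, and set all other coefficients to zero. Taking $C_1$ and then $C_2$ large ensures membership in $\Theta_1(\rho)$ with probability tending to one. The law of $m$ is uniform. The preceding calculation applies with $\operatorname{var}(n'Q)=O(n^2\rho^4/M)\to0$. □

**Proof of Theorem 2.3.** Take the prior of Lemma A.4. In (a), symmetry of $m$ and convexity bound the squared Hellinger distance between $\bar P$ and $P_{0,F}$ by

$$n'\sup_{0\le t\le C\rho_n}\omega_f(t), \tag{A.7}$$

which tends to zero. In (b), $\bar P$ is itself a null law, whose error density converges to $f$ in $L^1$. In both cases $\limsup\bar{\mathrm E}\varphi_n\le\alpha$. If $D=0$, then $\limsup\bar{\mathrm E}(\mathcal L-1)^2\le e^\eta-1$, and letting $\eta\to0$ proves (2.2).

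Let $D>0$ and $\mu=I(F)D$. Include the auxiliary Cauchy variables in all the experiments. By Theorem 2.2, $T_n$ is asymptotically standard normal under $\bar P$, and $\liminf P_\pi(T_n>t)\ge\Phi(\mu-t)$ for every $t$.

Put $h_K(t)=\min(e^{\mu t-\mu^2/2},K)$, which is bounded, continuous and nondecreasing. For a standard normal variable $U$,

$$\limsup_n\bar{\mathrm E}\{\mathcal L-h_K(T_n)\}^2\le e^{\mu^2+\eta}-2\mathrm Eh_K(U+\mu)+\mathrm Eh_K^2(U).$$

The right side tends to $e^{\mu^2}(e^\eta-1)$ as $K\to\infty$. With $l=e^{\mu z_\alpha-\mu^2/2}$, we have

$$\mathrm E_\pi\varphi_n\le\bar{\mathrm E}|\mathcal L-h_K(T_n)|+\bar{\mathrm E}\{h_K(T_n)-l\}_++l\,\bar{\mathrm E}\varphi_n .$$

The last two terms have upper limit at most $\mathrm E(e^{\mu U-\mu^2/2}-l)_++l\alpha=\Phi(\mu-z_\alpha)$. The infimum of the power over $\Theta_1(\rho_n)$ is at most $\mathrm E_\pi\varphi_n+o(1)$. Let $K\to\infty$ and then $\eta\to0$. □

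**Lemma A.5.** *If $f$ is log-concave with finite Fisher information, then for small $t>0$,*

$$\omega_f(t)\le C\,\mathrm E\min\{|t\psi(\varepsilon)|^3,\ |t\psi(\varepsilon)|\}.$$

*In particular, for $1<r<3$, a score tail of order $O(s^{-r})$ gives $\omega_f(t)=O(t^r)$, and a tail of order $o(s^{-r})$ gives $\omega_f(t)=o(t^r)$.*

**Proof.** The score is nondecreasing. Let $l_-<l_+$ be the possibly infinite endpoints of $\{|\psi|\le1/t\}$, and put $J=(l_-+t,l_+-t)$.

If $l_+$ is finite, then $f(l_+)=\mathrm E(\psi;\psi>1/t)$, and $f\le e^2f(l_+)$ on $[l_+-2t,l_+]$. Thus $P(\varepsilon>l_+-2t)\le Ct\,\mathrm E(\psi;\psi>1/t)$. The same argument applies on the left. This bounds the contribution of the complement of $J$ to $\omega_f(t)$.

For $y\in J$, put $A_+=\int_y^{y+t}\psi$ and $A_-=\int_{y-t}^y\psi$. Both lie in $[-1,1]$, and $f$ is within a factor $e$ of $f(y)$ on $[y-t,y+t]$. The integrand of $\omega_f(t)$ is at most

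$$f(y)\{(e^{-A_+}+e^{A_-})/2-1\}^2\le Cf(y)\{(A_+-A_-)^2+A_+^4+A_-^4\}.$$

By Jensen's inequality, the fourth powers contribute at most $C\,\mathrm E(|t\psi|^4;|t\psi|\le1)$.

Let $\bar\psi$ be $\psi$ clipped at $\pm1/t$ and extended monotonically to the line, and put $h=\bar\psi|\bar\psi|$. Monotonicity gives $(A_+-A_-)^2\le2t^2\{h(y+t)-h(y-t)\}$. By Fubini's theorem and integration by parts, this term contributes at most

$$Ct^3\int f\,dh=Ct^3\,\mathrm E(\bar\psi^2|\psi|).$$

This proves the inequality. The last assertion follows by integrating the tail bound. □

**Proof of Theorem 2.4.** Since $\kappa<3$, Lemma A.5 gives (d). It also gives $\omega_f(t)=O(t^{\min(p,\kappa)})$. In (b) we therefore have $D=0$, and (A.7) tends to zero, so the proof of Theorem 2.3 applies.

For (c), use the uniform prior of Lemma A.4(iii). The error density under $\bar P$ is the convolution of $f$ with a centered uniform density. It is symmetric and log-concave, and it converges to $f$ in $L^1$. The proof of Theorem 2.3 again applies.

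It remains to prove (a). Let $S(y)=P(\varepsilon>y)$ and $K=\log(n\rho^p)\to\infty$, and choose $q_n$ with $S(q_n)=1/(Kn)$. For $t,r>0$,

$$S(q_n-r)\ge\min\{P(\psi>t),\ e^{tr}S(q_n)\}. \tag{A.8}$$

To see this, consider the point at which $\psi$ crosses $t$. If $q_n-r$ is at or to the left of it, then $S(q_n-r)\ge P(\psi>t)$. Otherwise $f(y-r)\ge e^{tr}f(y)$ for all $y\ge q_n$.

Take $r=\rho v$ with $v\ge1/4$ and $r$ bounded by a constant. Put $t=r^{-1}\log(K^2v^2)$, which tends to infinity uniformly. The second term in (A.8) equals $Kv^2/n$. By symmetry and the tail assumption, the first is at least

$$\frac{c\,e^Kv^p}{n\log^p(K^2v^2)}\ge\frac{Kv^2}n$$

for large $n$. This holds uniformly in $v\ge1/4$ because $p>2$. Hence

$$S(q_n-r)\ge Kr^2/(n\rho^2)\qquad(\rho/4\le r\le C). \tag{A.9}$$

Let $\hat g_0$ be the least squares estimate in the linear model, and reject when

$$\max_{i\le n}|y_i-x_i^T\hat g_0|>q_n+\rho/8 .$$

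Let $g_0$ minimize $\|g-g_0\|_\Sigma$. The covariates and coefficients are bounded, and $\varepsilon$ has mean zero and finite variance. Therefore $\max_i|x_i^T(\hat g_0-g_0)|=O_p(n^{-1/2})=o_p(\rho)$, uniformly. Under the null, the rejection probability is at most $2nS(q_n)+o(1)\to0$.

Under the alternative, $G=x^T\{g(u)-g_0\}$ is bounded and $\mathrm EG^2\ge\rho^2$. By symmetry of $f$ and (A.9),

$$P(|G+\varepsilon|>q_n+\rho/4)\ge\mathrm E\{S(q_n-|G|/2);\,|G|\ge\rho/2\}\ge\frac K{4n\rho^2}\cdot\frac{3\rho^2}4=\frac{3K}{16n}.$$

This event occurs for some $i\le n$ with probability at least $1-e^{-3K/16}$. The power thus tends to one uniformly over $\Theta_1(\rho_n)$. □
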